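\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\def\dref#1{(\ref{#1})}
\def\R{\mathbf{R}}
\begin{document}

\begin{center}
{\LARGE\bf Relative States Suffice for Global $H_\infty$ Consensus of Analytic Lipschitz Agents with a Bounded Leader}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.8cm

{\noindent\small{\bf Abstract}: This paper gives a necessary and sufficient condition for identical Lipschitz agents to reach global consensus with a leader, with some finite $H_\infty$ gain, when each follower measures only the sum of its states relative to its neighbors. The agent model is known, and the leader stays in a known compact invariant set. The nonlinearity is either real analytic, or $C^1$ with leader dynamics of zero topological entropy. Under these assumptions, consensus is achievable from relative states if and only if it is achievable by a central controller that knows all absolute states. No smallness of the Lipschitz constant is required. A single sampled-data protocol, with a common clock and no communication channel, serves all directed graphs up to a given size that have a spanning tree rooted at the leader. For a bounded nonlinearity and a controllable linear part, the condition reduces to a test on the linearized dynamics, and this test holds generically. A $C^\infty$ example with a chaotic leader shows that the equivalence can fail when analyticity and zero entropy are both dropped.}

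\vskip 0.6cm
\section{Introduction}

A basic question in consensus control is what is lost when agents can measure only their states relative to one another. For identical linear agents, nothing is lost as far as solvability is concerned. If the agent is stabilizable and the graph has a directed spanning tree, a relative-state protocol achieves consensus \cite{li2010,ma}. The reason is that the differences between the agents obey a closed system of equations.

For nonlinear agents, the differences obey equations that depend on the unmeasured absolute state. Li, Liu, Fu and Xie \cite{source} bound this dependence by the Lipschitz constant. They obtain global consensus, and global $H_\infty$ consensus on balanced strongly connected graphs, whenever a linear matrix inequality (LMI) is feasible. The same approach has been carried over to adaptive gains and switching graphs \cite{li2013,wen}. Other global results rest on a one-sided Lipschitz inequality \cite{wu} or on a normal form suited to high gain \cite{isidori}. These conditions are sufficient, and they require the coupling to dominate the nonlinearity. Necessary conditions and matching local designs are given in \cite{andrieu}, for protocols that may use absolute states. To our knowledge, it has not been determined which Lipschitz agents admit a relative-state protocol at all.

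In this paper we answer that question for real analytic nonlinearities and a leader confined to a compact invariant set. The evident necessary condition turns out to be sufficient: one agent that knows everything must be able to halve its distance to the leader, in a fixed time and with an input proportional to that distance (Theorem 3). The same holds for $C^1$ nonlinearities if the leader dynamics have zero entropy. The protocol uses exactly the measurement of \cite{source}. If the nonlinearity is bounded and the linear part is controllable, the condition is a test on the linearizations (Theorem 4), which is generically satisfied however large the Lipschitz constant is (Corollary 1). The manipulators of \cite{source} pass the test for every amplitude $\alpha>0$ of the nonlinearity other than $1.95$. In contrast, for $\alpha>1.95$ no static linear protocol handles even two particular rest positions of the leader. The equivalence is false for general $C^\infty$ agents (Theorem 5).

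The main difficulty is that the absolute state is unobservable at consensus, so the information on it disappears as the goal is approached. Alternating between probing and steering is a known method of nonlinear output regulation \cite{sontag,coron,shim}, where it gives asymptotic, local or practical conclusions. An $H_\infty$ bound needs estimates that are linear in the error and the disturbance at every scale. We obtain them by making the size of the error a state variable, extending the dynamics analytically to size zero, and applying the idea of universal inputs \cite{sussmann} to the extended system. We also borrow the halving argument from online learning \cite{littlestone}, signalling through the plant from decentralized control \cite{kobayashi}, and the use of annihilating polynomials from finite-time averaging \cite{sundaram}.

Section 2 collects notation and two known facts. Section 3 formulates the problem and treats one follower. Section 4 proves the main theorem for networks. Section 5 develops the test on the linearizations. Section 6 contains two examples, and Section 7 concludes.

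\section{Concepts and Notation}

The Euclidean norm is written $|\cdot|$. The symbol $\|\cdot\|$ denotes the induced norm of a matrix, or the $\mathcal L_2$ norm of a function on its interval of definition. The Jacobian of a map $F$ is $F'$, and $\otimes$ is the Kronecker product.

Let $\mathcal G$ be a directed graph on $\{1,\dots,N\}$ without loops. Put $a_{ij}=1$ if there is an edge from $j$ to $i$, and $a_{ij}=0$ otherwise. The Laplacian $\mathcal L$ has entries $\mathcal L_{ii}=\sum_ja_{ij}$ and $\mathcal L_{ij}=-a_{ij}$ for $i\ne j$. Deleting its first row and column gives the matrix $\mathcal L_1$.

{\bf Lemma 1} \cite{ren}. If $\mathcal G$ has a directed spanning tree rooted at node 1, then $\mathcal L_1$ is nonsingular.

{\bf Lemma 2} \cite{frisch}. The ring of germs of real analytic functions along a closed cube in $\R^d$ is Noetherian. Consequently, if $g_1,g_2,\dots$ are real analytic on $\R^d$ and $Z\subset\R^d$ is compact, the sets $Z\cap\{g_1=\dots=g_j=0\}$ coincide for all large $j$.

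A set $\Omega$ is {\it invariant} for a flow if trajectories starting in $\Omega$ stay there for $t\ge0$. The flow has {\it zero entropy} on a compact invariant set $\Omega$ if, for every $\rho>0$, there are finite sets $Y_T\subset\Omega$ such that $\log\#Y_T=o(T)$ as $T\to\infty$, and every trajectory in $\Omega$ stays, on $[0,T]$, within $\rho$ of a trajectory starting in $Y_T$. Sets of equilibria, periodic orbits and quasi-periodic tori are examples.

\section{Consensus with a Single Follower}

The agents are described by
\begin{equation}\label{agents}
\dot x_i=F(x_i)+Bu_i+D_2\omega_i,\qquad F(x)=Ax+D_1f(x),\qquad i=1,\dots,N,
\end{equation}
with state $x_i\in\R^n$, input $u_i\in\R^m$ and disturbance $\omega_i\in\mathcal L_2[0,\infty)$. Throughout, $B\neq0$, and $f$ is $C^1$ and globally Lipschitz. Let $\ell>0$ be a Lipschitz constant of $F$. Agent 1 is the leader, with $u_1=0$. We write $y(t)$ for the solution of $\dot y=F(y)$ with initial value $y$, and we fix a nonempty compact set $\Omega$ that is invariant for this flow.

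Put $e_i=x_i-x_1$, and let $e$, $u$, $\omega$ be the stacked errors, inputs and disturbances. A {\it protocol} is a causal rule for the followers' inputs under which the closed loop has exactly one solution on every interval $[0,t]$. It may be designed from the model \dref{agents} and from $\Omega$. A {\it full-information} protocol may use all the states. In a {\it relative-state} protocol, $u_i$ depends only on time and on the history of
\begin{equation}\label{zeta}
\zeta_i=\sum_{j=1}^Na_{ij}(x_i-x_j).
\end{equation}
The protocol of \cite{source} is $u_i=cK\zeta_i$.

{\bf Definition 1}. A protocol achieves {\it global $H_\infty$ consensus along $\Omega$} if there are $M,\lambda,\gamma>0$ such that every solution with $x_1(t)\in\Omega$ for all $t\geq0$ satisfies:
\begin{itemize}
\item[(1)] $|e(t)|\le M{\rm e}^{-\lambda t}|e(0)|$ if $\omega=0$;
\item[(2)] $\|e\|+\|u\|\le\gamma\|\omega\|+M|e(0)|$.
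\end{itemize}

The initial states and disturbances of the followers are unrestricted. The leader may be disturbed as long as it stays in $\Omega$. The performance variable of \cite{source} is a linear function of $e$, so (2) bounds its gain as well.

For one follower and no disturbance, the error obeys
\begin{equation}\label{err}
\dot e=F(y(t)+e)-F(y(t))+Bu,\qquad e(0)=e_0 .
\end{equation}

{\bf Definition 2}. The agent is {\it trackable along $\Omega$} if there are $T,b>0$ such that, for all $y\in\Omega$ and $e_0\in\R^n$, some $u\in\mathcal L_2[0,T]$ with $\|u\|\le b|e_0|$ gives $|e(T)|\le\frac12|e_0|$ in \dref{err}.

This is an open-loop property, and $u$ may depend on $y$. Since $\Omega$ is invariant, repetition replaces $\frac12$ by any factor $\theta>0$, with larger $T$ and $b$. We call such a $u$ a {\it steering input with factor $\theta$} for $(y,e_0)$.

Our first aim is to halve the error without knowing $y$, in a way that tolerates perturbations. A {\it routine} consists of times $0=\tau_0<\dots<\tau_k=T$ and of maps that assign to samples $s_0,\dots,s_j\in\R^n$ an input on $[\tau_j,\tau_{j+1})$. The norm of this input must be at most a fixed multiple of $\max_{l\le j}|s_l|$. A {\it run with perturbation $\eta$} is a solution on $[0,T]$ of
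\begin{equation}\label{run}
\begin{aligned}
e(t)&=e_0+\int_0^t\big[F(y(\tau)+e(\tau))-F(y(\tau))+Bu(\tau)\big]d\tau+d(t),\\
s_j&=e(\tau_j)+n_j,
\end{aligned}
\end{equation}
where $y\in\Omega$, $u$ is produced by the routine, $d$ is continuous, $d(0)=0$, $|d(t)|\le\eta$ and $|n_j|\le\eta$. The routine is {\it contracting} if there is $\varepsilon>0$ such that $\eta\le\varepsilon|e_0|$ implies $|e(T)|\le\frac12|e_0|$.

By Gronwall's inequality and induction on $j$, every run satisfies $|e(t)|\le C(|e_0|+\eta)$ for a constant $C$. Using this when $\eta>\varepsilon|e_0|$, we see that all runs of a contracting routine satisfy
\begin{equation}\label{contr}
|e(T)|\le\tfrac12|e_0|+C_0\eta
\end{equation}
for a constant $C_0$.

To treat all sizes of error together, substitute $e=r\xi$ and $u=rv$ in \dref{err}. This gives
\begin{equation}\label{blow}
\dot y=F(y),\qquad \dot r=0,\qquad \dot\xi=G(y,r,\xi)+Bv,
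\end{equation}
where
$$G(y,r,\xi)=\int_0^1F'(y+sr\xi)\,\xi\,ds .$$
Here $G=[F(y+r\xi)-F(y)]/r$ for $r\ne0$, and $G=F'(y)\xi$ for $r=0$. So $G$ is continuous, is $\ell$-Lipschitz in $\xi$, and vanishes at $\xi=0$. It is analytic on $\R^{2n+1}$ if $f$ is analytic. Let $\Xi(t;y,r,\xi,v)$ be the last component of the solution of \dref{blow} from $(y,r,\xi)$.

{\bf Lemma 3}. Fix $T,b>0$, and let $t\le T$, $y,y'\in\Omega$, $r\ge0$, $|\xi|=1$ and $\|v\|\le b$.
\begin{itemize}
\item[(i)] $\Xi$ is continuous in $(y,r,\xi,v)$ when $v$ carries the weak topology of $\mathcal L_2[0,T]$.
\item[(ii)] For $r>0$, $|\Xi(t;y,r,\xi,v)-\Xi(t;y',r,\xi,v)|\le2\ell T{\rm e}^{\ell T}{\rm diam}(\Omega)/r$.
\item[(iii)] $\Xi(T;y,r,\xi,v)-\Xi(T;y',r,\xi,v)\to0$ as $|y-y'|\to0$, uniformly in all the arguments.
\end{itemize}

{\bf Proof.} The solutions in question are uniformly bounded. Weak convergence of $v$ implies uniform convergence of $\int_0^tBv$, so (i) follows from Gronwall's inequality. So does (ii), because $|G(y,r,\xi)-G(y',r,\xi)|\le2\ell|y-y'|/r$. For large $r$, the difference in (iii) is small by (ii). For $r$ in a bounded interval, the arguments range over a compact metrizable set, on which $\Xi$ is uniformly continuous by (i). \hfill$\blacksquare$

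The next lemma provides one probing signal for a whole range of error sizes, including size zero. It is a finite-sample form of the universal input theorem \cite{sussmann}. It is important that the duration and the amplitude bound of the probe do not depend on $R$.

{\bf Lemma 4}. Let $f$ be real analytic and $R\ge0$. There are a piecewise constant $v^*$ on $[0,1]$ with $|v^*|\le1$, and times $0<\tau_1<\dots<\tau_l=1$, with the following property. If $y,y'\in\Omega$, $0\le r\le R$, $|\xi|=1$ and
$$\Xi(\tau_j;y,r,\xi,v^*)=\Xi(\tau_j;y',r,\xi,v^*),\qquad j=1,\dots,l,$$
then $\Xi(t;y,r,\xi,v)=\Xi(t;y',r,\xi,v)$ for all $t\ge0$ and all locally square integrable $v$.

{\bf Proof.} For constant $v\in\R^m$, let $X_v$ be the vector field \dref{blow} on $\R^{2n+1}$. It is analytic and complete. Write $z\sim z'$ if all iterated Lie derivatives $X_{v_1}\cdots X_{v_k}\xi$, $k\ge0$, of the coordinate function $\xi$ agree at $z$ and $z'$. We need two properties of this relation.

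(a) The flow of each $X_v$ preserves $\sim$, both forward and backward in time. Indeed, evaluate one of the Lie derivatives along the trajectories from $z$ and $z'$, where $z\sim z'$. The difference is analytic in $t\in\R$ and has zero Taylor series at $t=0$, so it vanishes. It follows that equivalent points produce the same $\xi(t)$ under every piecewise constant input. By density, they do so under every locally square integrable input.

(b) If $z\not\sim z'$, some piecewise constant input with $|v|\le1$ and of arbitrarily short duration leads to different final values of $\xi$. This is clear if the values of $\xi$ already differ. Otherwise some $X_{v_1}\cdots X_{v_k}\xi$ with $k\ge1$ separates $z$ from $z'$. This expression is affine in each $v_j$, so we may take $|v_j|\le1$. Apply $v_1,\dots,v_k$ for durations $t_1,\dots,t_k$. The difference of the final values of $\xi$ has a nonzero derivative $\partial_{t_1}\cdots\partial_{t_k}$ at the origin. Hence it is nonzero for some arbitrarily small positive durations.

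Let $Z$ be the compact set of pairs $((y,r,\xi),(y',r,\xi))$ allowed in the statement. Start from $\tau_0=0$ and suppose that $v^*$ has been defined on $[0,\tau_j]$. Let $Z_j$ consist of the pairs in $Z$ whose values of $\xi$ agree at $\tau_1,\dots,\tau_j$. If $Z_j$ contains an inequivalent pair, that pair is still inequivalent at time $\tau_j$, by (a). By (b), we can extend $v^*$ to a time $\tau_{j+1}\in(\tau_j,\tau_j+2^{-j-1})$ at which its two values of $\xi$ differ. Then $Z_{j+1}\subsetneq Z_j$.

The squared distance between the two values of $\xi$ at $\tau_j$ is an analytic function of the initial pair. By Lemma 2 the construction stops, and then all pairs in $Z_j$ are equivalent. Extend $v^*$ by zero to $[0,1]$, add the sampling time 1, and apply (a). \hfill$\blacksquare$

{\bf Algorithm 1}. For a trackable agent with analytic $f$, define a routine as follows.
\begin{itemize}
\item[1)] Put $M_0={\rm e}^\ell(1+\|B\|)$. Let $T_1,b_1$ be the constants for steering with factor $1/(8M_0)$, and put $T=1+T_1$. Take $v^*$ and $\tau_1,\dots,\tau_l$ from Lemma 4 with $R=16\ell T{\rm e}^{\ell T}{\rm diam}(\Omega)$.
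\item[2)] If $s_0=0$, apply $u=0$ on $[0,T]$. Otherwise put $r=|s_0|$ and $\xi=s_0/r$, and apply $u=rv^*$ on $[0,1)$.
\item[3)] Choose $\hat y\in\Omega$ to minimize $\max_{1\le j\le l}|s_j/r-\Xi(\tau_j;\hat y,r,\xi,v^*)|$.
\item[4)] On $[1,T]$ apply a steering input with factor $1/(8M_0)$ for the pair $\big(\hat y(1),\,r\,\Xi(1;\hat y,r,\xi,v^*)\big)$.
\end{itemize}

{\bf Theorem 1}. If $f$ is real analytic and the agent is trackable along $\Omega$, then Algorithm 1 is a contracting routine.

{\bf Proof.} Let $v=u/r$. We have $|\Xi(1;\hat y,r,\xi,v^*)|\le M_0$, and therefore
\begin{equation}\label{plan}
\|v\|\le b:=1+b_1M_0,\qquad|\Xi(T;\hat y,r,\xi,v)|\le\tfrac18 .
\end{equation}
In particular, the algorithm defines a routine.

We claim that there is $\varepsilon_1>0$ with the following property. Let $y,y'\in\Omega$, $r\ge0$, $|\xi|=1$, and let $v$ be any input with $\|v\|\le b$ that equals $v^*$ on $[0,1]$. If the solutions $\Xi$ for $y$ and $y'$ differ by at most $\varepsilon_1$ at $\tau_1,\dots,\tau_l$, then they differ by at most $\frac18$ at $T$.

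For $r>R$, the conclusion holds by Lemma 3(ii). Suppose that no $\varepsilon_1$ works for $r\in[0,R]$. Take counterexamples with $\varepsilon_1\to0$, and pass to a subsequence along which $y,y',r,\xi$ converge and $v$ converges weakly. The limit of $r$ may be zero. By Lemma 3(i), the two limit solutions agree at all the $\tau_j$ and differ by at least $\frac18$ at $T$. This contradicts Lemma 4 and proves the claim.

Now consider a run with $\eta\le\varepsilon|e_0|$ and $\varepsilon<1$. The case $e_0=0$ is trivial. Otherwise $(1-\varepsilon)|e_0|\le r\le(1+\varepsilon)|e_0|$, and Gronwall's inequality gives
\begin{equation}\label{gron}
|e(t)-r\,\Xi(t;y,r,\xi,v)|\le2\eta{\rm e}^{\ell T},\qquad 0\le t\le T.
\end{equation}
So the true $y$ has residual at most $3\eta{\rm e}^{\ell T}/r$ in step 3), and the same is then true of $\hat y$. The solutions $\Xi$ for $y$ and $\hat y$ thus differ by at most $6\eta{\rm e}^{\ell T}/r$ at the sampling times. For small $\varepsilon$ this is at most $\varepsilon_1$. The claim, \dref{plan} and \dref{gron} give
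$$|e(T)|\le\tfrac14r+2\eta{\rm e}^{\ell T},$$
which is at most $\frac12|e_0|$ for small $\varepsilon$. \hfill$\blacksquare$

{\bf Remark 1}. The estimate $\hat y$ need not be close to $y$, and for linear agents it carries no information at all. What is identified is the future response of the error, to a fixed relative accuracy. A fixed signal-to-noise ratio is enough for that, which is why \dref{contr} is linear in $\eta$.

When the leader dynamics have zero entropy, trial and error can replace both probing and analyticity.

{\bf Algorithm 2}. For a trackable agent whose flow has zero entropy on $\Omega$, define a routine as follows.
\begin{itemize}
\item[1)] Let $T_1,b_1$ be the constants for steering with factor $\frac18$. By Lemma 3(iii), choose $\rho>0$ so that moving $y\in\Omega$ by at most $2\rho$ changes $\Xi(T_1;y,r,\xi,v)$ by at most $\frac18$, for all $r\ge0$, $|\xi|=1$, $\|v\|\le b_1$. Partition $\Omega$ into $\mu$ cells of diameter at most $\rho$, and mark one point in each.
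\item[2)] Put $M_1={\rm e}^{\ell T_1}(1+\|B\|\sqrt{T_1}\,b_1)$. Choose $k$ so large that the set $Y=Y_{kT_1}$ belonging to $\rho$ satisfies
\begin{equation}\label{kchoice}
2^{-k}(2M_1+2)^{\mu\log\#Y}\le\tfrac14 .
\end{equation}
Put $\tau_j=jT_1$ and $T=kT_1$. Initially, the candidates are the trajectories starting in $Y$.
\item[3)] At $\tau_j$, select a cell containing the largest number of candidates at that time. Apply a steering input for its marked point and the error $s_j$. If $|s_{j+1}|>\frac12|s_j|$, call the round a failure and discard those candidates.
\end{itemize}

{\bf Theorem 2}. If the flow has zero entropy on $\Omega$ and the agent is trackable along $\Omega$, then Algorithm 2 is a contracting routine.

{\bf Proof.} Consider a run, and put $s_k=e(T)$ and $c=4{\rm e}^{\ell T_1}$. Fix a candidate $y^*$ that stays within $\rho$ of the leader on $[0,T]$. By Gronwall's inequality, $s_{j+1}$ is within $c\eta$ of the endpoint of the unperturbed solution that starts from $s_j$ at time $\tau_j$ and has the same input. Hence
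\begin{equation}\label{crude}
|s_{j+1}|\le M_1|s_j|+c\eta .
\end{equation}
If the selected cell contains $y^*(\tau_j)$, its marked point is within $2\rho$ of the leader, and step 1) gives
\begin{equation}\label{fine}
|s_{j+1}|\le\tfrac14|s_j|+c\eta .
\end{equation}

If $|s_j|<4c\eta$ for some $j<k$, then \dref{crude} bounds $|e(T)|$ by a fixed multiple of $\eta$. Otherwise \dref{fine} shows that $y^*$ is never discarded. Each failure removes at least a fraction $1/\mu$ of the candidates, so there are at most $\mu\log\#Y$ failures. A failure multiplies $|s_j|$ by at most $M_1+1$, and every other round multiplies it by at most $\frac12$. By \dref{kchoice}, $|e(T)|\le\frac14|s_0|\le\frac14(|e_0|+\eta)$. In both cases $|e(T)|\le\frac12|e_0|$ if $\eta\le\varepsilon|e_0|$ with $\varepsilon$ small. \hfill$\blacksquare$

\section{Global $H_\infty$ Consensus on Directed Graphs}

We now return to the network \dref{agents}.

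{\bf Assumption 1}. The graph $\mathcal G$ has a directed spanning tree rooted at agent 1.

Any graph with a directed spanning tree, and so any strongly connected graph, is covered by choosing one root as the leader and setting its input to zero.

{\bf Assumption 2}. Either $f$ is real analytic, or the flow of $F$ has zero entropy on $\Omega$.

A routine needs samples of $e_i$, whereas follower $i$ measures only its own block of $(\mathcal L_1\otimes I_n)e$. The followers will invert $\mathcal L_1$ by making short excursions that their neighbors can observe. Fix an upper bound $\bar N$ on $N$. Let $\chi$ be the product of the characteristic polynomials of the finitely many matrices $\mathcal L_1$ allowed by Assumption 1 with $2\le N\le\bar N$. By Lemma 1, $\chi(0)\ne0$. Define the polynomial
$$q(s)=\frac{1-\chi(s)/\chi(0)}{s}=\sum_{l=0}^\nu q_ls^l .$$
The Cayley--Hamilton theorem gives $q(\mathcal L_1)=\mathcal L_1^{-1}$ for all these graphs. Fix also $b_0\in\R^m$ such that $g=Bb_0$ is a unit vector.

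{\bf Algorithm 3}. Take a contracting routine with times $\tau_0,\dots,\tau_k=T$. Take $h\in(0,1]$ with $2n\nu h<\min_j(\tau_{j+1}-\tau_j)$. Using a common clock, all followers repeat the following with period $T$.
\begin{itemize}
\item[1)] A {\it slot} is an interval $[t,t+2h]$ at whose start each follower $i$ holds a number $m_i$. The follower applies $b_0m_i/h$ on the first half and $-b_0m_i/h$ on the second half. The result of the slot is the number
$$m_i'=g^T\big[\zeta_i(t+h)-\zeta_i(t)\big].$$
\item[2)] At $\tau_j$, $0\le j<k$, follower $i$ stores $\zeta_i^{(0)}=\zeta_i(\tau_j)$. In the window $[\tau_j,\tau_j+2n\nu h]$ it computes $\zeta_i^{(1)},\dots,\zeta_i^{(\nu)}\in\R^n$. Each coordinate of $\zeta_i^{(l+1)}$ is the result of one slot started with the same coordinate of $\zeta_i^{(l)}$.
\item[3)] Follower $i$ gives the sample $s_{ij}=\sum_lq_l\zeta_i^{(l)}$ to its own copy of the routine. The routine returns an input on $[\tau_j,\tau_{j+1})$, and the follower applies the part of it that lies after the window.
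\end{itemize}

This is a relative-state protocol. It uses finitely many samples in each period, so the closed loop is well posed.

{\bf Theorem 3}. Consider the following statements for the agents \dref{agents} and the compact invariant set $\Omega$.
\begin{itemize}
\item[(a)] The agent is trackable along $\Omega$.
\item[(b)] For some $N\ge2$, a full-information protocol achieves global $H_\infty$ consensus along $\Omega$.
\item[(c)] For every $\bar N\geq2$ there is one relative-state protocol, the same for all followers, that achieves global $H_\infty$ consensus along $\Omega$ on every graph with at most $\bar N$ nodes that satisfies Assumption 1.
\end{itemize}
Statements (a) and (b) are equivalent. Under Assumption 2, all three are equivalent, and Algorithm 3 with small $h$ provides the protocol in (c).

{\bf Proof.} Clearly (c) implies (b). If (b) holds, take $\omega=0$, start agent 2 at $y+e_0$, and start all other agents at $y\in\Omega$. Choose $T>0$ with $M{\rm e}^{-\lambda T}\le\frac12$. The resulting input $u_2$ verifies Definition 2 with $b=M$. So (b) implies (a).

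For the remaining implications it is enough to find a periodic protocol that starts afresh in each period and satisfies
\begin{equation}\label{period}
|e(T)|\le\tfrac34|e(0)|+Cw,\qquad
\sup_{[0,T]}|e|+\|u\|_{\mathcal L_2[0,T]}\le C(|e(0)|+w)
\end{equation}
whenever $x_1(0)\in\Omega$, where $w=\|\omega\|_{\mathcal L_2[0,T]}$. Indeed, iteration of \dref{period} gives exponential decay when $\omega=0$. In general, the first inequality gives
$$\Big(\sum_{j\ge0}|e(jT)|^2\Big)^{1/2}\le4|e(0)|+4C\|\omega\|,$$
and the second then gives (2) of Definition 1.

Suppose (a) holds. If follower $i$ applies a steering input for $(x_1(0),e_i(0))$, Gronwall's inequality yields \dref{period}. This proves (b).

Now suppose that (a) and Assumption 2 hold. Theorem 1 or 2 gives a contracting routine, which we use in Algorithm 3. Let $y(t)$ be the undisturbed trajectory from $x_1(0)$, and put $\Lambda=|e(0)|+w$. Below, $C$ denotes constants independent of $h$, of the graph and of the solution. We have $|x_1(t)-y(t)|\le Cw$ on $[0,T]$.

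{\it Step 1: an a priori bound.} The period consists of slots and of intervals between windows, and the number of these pieces does not depend on $h$. Every stored number is bounded by $C$ times the largest earlier value of $\max_i|x_i-y|$. The $\mathcal L_1$ norm of the input on a piece is bounded by $C$ times the largest stored number; in a slot it equals $2|b_0||m_i|$. Gronwall's inequality and induction over the pieces therefore give
\begin{equation}\label{apriori}
|x_i(t)-y(t)|\le C\Lambda,\qquad|\zeta_i^{(l)}|\le C\Lambda,\qquad|s_{ij}|\le C\Lambda .
\end{equation}

{\it Step 2: accuracy of the samples.} In a slot put $m_1=0$. Since the rows of $\mathcal L$ sum to zero,
$$\zeta_i(t+h)-\zeta_i(t)=\sum_{a=1}^N\mathcal L_{ia}\Big(gm_a+\int_t^{t+h}\big[F(x_a)-F(y)+D_2\omega_a\big]d\tau\Big).$$
Thus a slot multiplies the vector $(m_2,\dots,m_N)^T$ by $\mathcal L_1$, with error at most $C(h\Lambda+w)$. The stacked vector of the $\zeta_i^{(0)}$ is $(\mathcal L_1\otimes I_n)e(\tau_j)$, and $q(\mathcal L_1)\mathcal L_1=I$. Hence
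\begin{equation}\label{samples}
|s_{ij}-e_i(\tau_j)|\le C(h\Lambda+w).
\end{equation}

{\it Step 3: each follower performs a run.} Let $W$ be the union of the windows; its length is at most $Ch$. Let $\tilde u_i$ be the input returned by the routine on the whole of $[0,T]$. Then $\|\tilde u_i\|\le C\Lambda$, and $u_i=\tilde u_i$ outside $W$. Put
$$\pi_i(t)=\int_{[0,t]\cap W}Bu_i\,d\tau,\qquad\tilde e_i=x_i-y-\pi_i .$$
The two halves of each slot cancel. So $\pi_i$ vanishes outside $W$ and at every $\tau_j$, and $|\pi_i|\le C\Lambda$. The function $\tilde e_i$ satisfies the integral equation in \dref{run} with initial value $e_i(0)$, input $\tilde u_i$, and
$$d_i(t)=\int_{[0,t]\cap W}\big[F(y+\tilde e_i+\pi_i)-F(y+\tilde e_i)-B\tilde u_i\big]d\tau+\int_0^tD_2\omega_i\,d\tau .$$
The Lipschitz bound and the Cauchy--Schwarz inequality give $|d_i|\le C(\sqrt h\,\Lambda+w)$. Moreover, $|\tilde e_i(\tau_j)-e_i(\tau_j)|\le Cw$ for $0\le j\le k$. In view of \dref{samples}, $\tilde e_i$ with the samples $s_{ij}$ is a run with perturbation $C(\sqrt h\,\Lambda+w)$.

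Applying \dref{contr} to every follower, we obtain
$$|e(T)|\le\big(\tfrac12+C\sqrt h\big)|e(0)|+Cw .$$
Fix $h$ with $C\sqrt h\le\frac14$. This gives the first inequality in \dref{period}. The second follows from \dref{apriori}, with a constant that now depends on $h$. So (c) holds. \hfill$\blacksquare$

{\bf Remark 2}. The design keeps the separation between agent and graph that was emphasized in \cite{source}. The routine depends only on $F$, $B$ and $\Omega$. The network enters only through $q$ and $h$. No follower needs an identifier or any knowledge of its neighbors. If the graph is known, $q$ can be taken of degree at most $N-2$.

{\bf Remark 3}. Theorem 3 decides whether a protocol exists. It gives a finite $\gamma$, but not a prescribed one, and its constants come from compactness. The protocol is nonlinear, may be discontinuous in the samples, and uses short pulses of large amplitude. When the LMI of \cite{source} is feasible, the protocol given there is much simpler, and needs neither an exact model of $f$ nor a bounded leader.

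\section{Extensions}

For a large class of agents, trackability can be decided from the linearized dynamics alone. For $y\in\Omega$, consider the constrained adjoint equation
\begin{equation}\label{adj}
\dot p=-F'(y(t))^Tp,\qquad B^Tp(t)\equiv0 .
\end{equation}
Along its solutions, $p(t)^T\Xi(t;y,0,\xi,v)$ is constant for every input $v$.

{\bf Theorem 4}. Suppose that $(A,B)$ is controllable and $f$ is bounded. The agent is trackable along $\Omega$ if and only if, for every $y\in\Omega$, the only solution of \dref{adj} that is bounded on $[0,\infty)$ is zero. Under Assumption 2, this condition is therefore equivalent to statement (c) of Theorem 3.

{\bf Proof.} Suppose the agent is trackable and $p$ is a bounded solution. Fix $\theta>0$ and a unit vector $\xi$. Take steering inputs with factor $\theta$ for $(y,r\xi)$, divide them by $r$, and pass to a weak limit $v$ along a sequence $r\to0$. Lemma 3(i) gives $|\Xi(T;y,0,\xi,v)|\le\theta$ at the corresponding horizon $T$. Hence $|p(0)^T\xi|\le\theta\sup|p|$. As $\theta$ and $\xi$ are arbitrary, $p=0$.

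Conversely, suppose that there is no nonzero bounded solution. We claim that, for some $T>0$, all solutions of \dref{adj} on $[0,T]$, for all $y\in\Omega$, satisfy $|p(0)|\le\frac14|p(T)|$. If not, for each integer $j\geq1$ there is a solution $p_j$ on $[0,j]$, along a trajectory $y_j$, with $|p_j(0)|>\frac14|p_j(j)|$. Scale it so that $\max|p_j|=1$, attained at $t_j$.

If $j-t_j$ is unbounded, a subsequence of $(y_j,p_j)(t_j+\cdot)$ converges to a bounded solution on $[0,\infty)$ with $|p(0)|=1$. If $j-t_j\le S$ for all $j$, then $|p_j(0)|\ge\frac14{\rm e}^{-\ell S}$, and a subsequence of $(y_j,p_j)$ converges to a nonzero bounded solution. Both cases are excluded, so the claim holds.

The points $\Xi(T;y,0,\xi,v)$, as $v$ varies, form an affine subspace. Its normal vectors are exactly the values $p(T)$ of solutions of \dref{adj} on $[0,T]$. For $|\xi|=1$, its distance from the origin is thus the maximum of $p(0)^T\xi$ over such solutions with $|p(T)|\le1$. This is at most $\frac14$. By continuity and compactness, there are $r_0>0$ and finitely many inputs $v$ such that, for all $y\in\Omega$, $|\xi|=1$ and $0\le r\le r_0$, one of them gives $|\Xi(T;y,r,\xi,v)|\le\frac12$. This verifies Definition 2 for $|e_0|\le r_0$.

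For $|e_0|>r_0$ we use a classical fixed point argument \cite{lukes}. Write \dref{err} as $\dot e=Ae+Bu+\phi(t,e)$, where $\phi$ is continuous and $|\phi|\le2\|D_1\|\sup|f|$. Given a continuous function $\bar e$ on $[0,T]$, steer the linear system with forcing $\phi(t,\bar e(t))$ from $e_0$ to $0$ by the input of least norm. This input has norm at most $C(|e_0|+1)$, with $C$ independent of $y$ and $\bar e$. The map from $\bar e$ to the resulting trajectory is continuous on $C([0,T];\R^n)$, and its range is bounded and equicontinuous. Schauder's theorem gives a fixed point. It solves \dref{err} with $e(T)=0$ and $\|u\|\le C(1+1/r_0)|e_0|$. \hfill$\blacksquare$

{\bf Remark 4}. For smooth $F$, define $B_0=B$ and $B_{k+1}=F'B_k-\partial_FB_k$, where $\partial_F$ is the derivative along $F$. Along \dref{adj}, $\frac{d}{dt}(p^TB_k)=-p^TB_{k+1}$, so $p$ annihilates every $B_k$. The condition of Theorem 4 thus follows from the familiar rank condition \cite{silverman}
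\begin{equation}\label{rank}
{\rm rank}\,[B_0(y),B_1(y),\dots,B_{2n}(y)]=n\qquad\text{for all }y\in\Omega .
\end{equation}

{\bf Corollary 1}. Let $(A,B)$ be controllable, and let $f$ be bounded, real analytic and Lipschitz, with any Lipschitz constant. For Lebesgue almost every polynomial map $P:\R^n\to\R^n$ of degree at most $2n$, the agents with drift
$$F(x)=Ax+D_1f(x)+{\rm e}^{-|x|^2}P(x)$$
satisfy statement (c) of Theorem 3 for every nonempty compact invariant set $\Omega$ of $F$.

{\bf Proof.} The new nonlinearity is again bounded, analytic and Lipschitz. It suffices to show that, for almost every $P$, the rank in \dref{rank} is $n$ at every $y\in\R^n$. The matrix in \dref{rank} is a polynomial in the jet $(F(y),F'(y),\dots,F^{(2n)}(y))$. We show that the jets giving rank less than $n$ lie in finitely many submanifolds of codimension at least $n+1$.

The jets with $F(y)=0$ form a subspace of codimension $n$, on which $B_k=F'(y)^kB$. There the rank drops only on an algebraic subset, and this subset is proper because $(A,B)$ is controllable.

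Now let $F(y)\ne0$. Let $g_0$ be a nonzero column of $B$, and $g_k$ the corresponding column of $B_k$. By induction, for $k\ge1$,
$$g_k=(-1)^{k-1}F^{(k)}(y)[F(y),\dots,F(y),g_0]+(\text{terms in derivatives of order less than }k).$$
The first term is a linear function of the symmetric tensor $F^{(k)}(y)$. It maps onto $\R^n$, as one sees from the $k$th tensor power of a linear functional that vanishes on neither $F(y)$ nor $g_0$. So the map from jets to $[g_1,\dots,g_{2n}]$ is a submersion. The $n\times2n$ matrices of rank less than $n$ form finitely many submanifolds of codimension at least $n+1$, which proves the assertion.

At each $y$, the choice of $P$ realizes every jet of order $2n$. Hence the map from $(y,P)$ to the jet is a submersion. The pairs $(y,P)$ at which the rank drops thus lie in submanifolds of dimension less than that of the space of polynomials. Their projection onto that space has measure zero. \hfill$\blacksquare$

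\section{Examples}

{\bf Example 1}. Consider the single-link manipulator of \cite[Section 6]{source}, with the amplitude $0.333$ of its nonlinearity replaced by any $\alpha>0$:
$$A=\begin{bmatrix}0&1&0&0\\-48.6&-1.26&48.6&0\\0&0&0&10\\1.95&0&-1.95&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\21.6\\0\\0\end{bmatrix},\quad
f(y)=\begin{bmatrix}0\\0\\0\\-\alpha\sin y_1\end{bmatrix},$$
and $D_1=I$. Here subscripts denote coordinates. The pair $(A,B)$ is controllable, and \dref{adj} reduces to
$$p_1=p_2=0,\quad \dot p_3=1.95p_4,\quad \dot p_4=-10p_3,\quad(1.95-\alpha\cos y_1)\,p_4=0 .$$
For a nonzero solution, $p_4$ has isolated zeros, so $\alpha\cos y_1\equiv1.95$ and $y_1$ is constant. The state equations then give $y_2=y_4=0$, $y_3=y_1$ and $\sin y_1=0$. This forces $\alpha=1.95$ and $y_1\in2\pi\mathbf Z$.

By Theorem 4, for every $\alpha\ne1.95$ and every compact invariant $\Omega$, the manipulators can reach global $H_\infty$ consensus along $\Omega$ from relative states. For $\alpha=1.95$, they can do so exactly when $\Omega$ contains none of the points $(2\pi j,0,2\pi j,0)$.

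For comparison, let $\alpha>1.95$, and let $\Omega$ contain the equilibria $0$ and $(\pi,0,\pi,0)$. Then no protocol $u_i=cK\zeta_i$ satisfies (1) of Definition 1, on any graph. To see this, take a real eigenvalue $\lambda_0$ of $\mathcal L_1$, which exists by the Perron--Frobenius theorem. The matrix $F'(y)+c\lambda_0BK$ would have to be Hurwitz at both equilibria. Its characteristic polynomial has the form
$$(s^2+k_2s+k_1)(s^2+19.5)+\kappa(k_4s+k_3)=s^4+a_3s^3+a_2s^2+a_1s+a_0,$$
where $\kappa=1.95\mp\alpha$ and the real numbers $k_j$ are the same at both points. The Hurwitz criterion requires $a_1^2-a_1a_2a_3+a_0a_3^2<0$. This expression is convex in $\kappa$ and vanishes at $\kappa=0$. It cannot be negative at two values of $\kappa$ of opposite sign.

{\bf Example 2}. We construct a smooth agent that must commit to a correction before the sign of its effect can be seen. The sign is encoded in the absolute state of the leader.

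Let $\varphi^\circ(t)=(\cos2\pi t,\sin2\pi t)$ and $I_k=[k+\frac38,k+\frac58]$. Take a smooth $\psi\ge0$ on $\R^2$ that is positive at $(-1,0)$ and supported in a small disc around that point. For a small enough disc and some $\varepsilon_0>0$, we have $\psi(\varphi^\circ(t)+a)=0$ whenever $|a|\le\varepsilon_0$ and $t\notin\bigcup_kI_k$. Put $\beta=\int_0^1\psi(\varphi^\circ(t))dt>0$, and decrease $\varepsilon_0$ so that $\varepsilon_0\le\min(1,\beta/16)$.

Let $\vartheta$ be smooth, with $\vartheta(s)={\rm sign}\,s$ for $|s|\ge\beta/8$. Let ${\rm sat}$ be smooth and compactly supported, with ${\rm sat}(s)=s$ for $|s|\le1$. Let $J$ be the rotation by $\pi/2$. The agent has state $(\varphi,w_+,w_-,z_1,z_2,z_3)\in\R^7$ and dynamics
\begin{equation}\label{cex}
\begin{aligned}
\dot\varphi&=2\pi J\varphi+u_\varphi,&\qquad\dot z_1&=z_2+(H-1)\,{\rm sat}(z_2),\\
\dot w_+&=4w_+-H+u_+,&\dot z_2&=z_3+(\psi(-\varphi)-1)\,{\rm sat}(z_3),\\
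\dot w_-&=-4w_-+H+u_-,&\dot z_3&=u_z,
\end{aligned}
\end{equation}
where $H=\psi(\varphi)\vartheta(w_++w_-)$. This is a controllable linear system plus a bounded, globally Lipschitz, $C^\infty$ nonlinearity.

For $\sigma\in\{-1,1\}^{\mathbf Z}$, put $H_\sigma(t)=\sigma_k\psi(\varphi^\circ(t))$ on $[k,k+1]$, and
$$w_+(t)=\int_t^\infty{\rm e}^{-4(\tau-t)}H_\sigma(\tau)d\tau,\qquad
w_-(t)=\int_{-\infty}^t{\rm e}^{-4(t-\tau)}H_\sigma(\tau)d\tau .$$
For $t\in I_k$ we have
\begin{equation}\label{margin}
\sigma_k\big(w_+(t)+w_-(t)\big)\ge\beta\Big({\rm e}^{-1}-\frac{2{\rm e}^{-3}}{1-{\rm e}^{-4}}\Big)>\frac\beta4 .
\end{equation}
So $H=H_\sigma$ along $y_\sigma=(\varphi^\circ,w_+,w_-,0,0,0)$, and $y_\sigma$ solves \dref{cex} with zero input. Let $\Omega$ be the union of these trajectories. It is invariant. It is also compact, being a continuous image of $\{-1,1\}^{\mathbf Z}\times[0,1]$.

{\bf Theorem 5}. For the agents \dref{cex}, a full-information protocol achieves global $H_\infty$ consensus along $\Omega$. For any $N\ge2$, no protocol that uses only relative states satisfies (1) of Definition 1, even if every follower knows the whole vector $e$. Thus Assumption 2 cannot be omitted from Theorem 3.

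{\bf Proof.} Along $y_\sigma$, the constraint in \dref{adj} leaves only the components $p_1,p_2$ dual to $z_1,z_2$. They satisfy $\dot p_1=0$, $\dot p_2=-H_\sigma p_1$ and $\psi(-\varphi^\circ)p_2=0$. Hence $p_2$ vanishes at integer times. Since $\int_k^{k+1}H_\sigma=\sigma_k\beta\ne0$, we get $p_1=0$, and then $p_2=0$. Theorems 4 and 3 give the first assertion.

Suppose that a protocol using only $e$ satisfies (1). Take $\omega=0$. Fix $e(0)$ so that $M|e(0)|\le\varepsilon_0$ and the coordinate $z_1$ of agent 2 is positive. Then $|e(t)|\le\varepsilon_0$ for all $t$ and for every leader $y_\sigma$.

Let $|a|\le\varepsilon_0$. By \dref{margin} and the choice of $\varepsilon_0$, the difference $F(y_\sigma(t)+a)-F(y_\sigma(t))$ depends on $\sigma$ only through $\sigma_k$ when $t\in I_k$. Outside the intervals $I_k$, it does not depend on $\sigma$. By causality and uniqueness, the restriction of $e$ to $[0,k+\frac38]$ is therefore determined by $\sigma_0,\dots,\sigma_{k-1}$.

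On $I_k$, agent 2 obeys $\dot z_2=0$ and $\dot z_1=\sigma_k\psi(\varphi)z_2$. Outside these intervals, $\dot z_1=0$. Choose $\sigma_0,\sigma_1,\dots$ in turn so that $\sigma_kz_2(k+\frac38)\ge0$, and choose the signs with negative index arbitrarily. For this leader, the coordinate $z_1$ of agent 2 never decreases, while that of the leader is zero. This contradicts (1). \hfill$\blacksquare$

\section{Conclusion}

For known Lipschitz agents and a leader in a compact invariant set, we have shown that relative states allow global $H_\infty$ consensus whenever absolute states do, provided that the nonlinearity is analytic, or is $C^1$ with leader dynamics of zero entropy. In this setting, solvability on graphs with a spanning tree is an open-loop property of a single agent, and the size of the Lipschitz constant is not itself an obstacle. For smooth agents with a chaotic leader, absolute measurements can be indispensable. Unbounded leaders, networks with no distinguished root, and the least achievable $H_\infty$ gain are not treated here.

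\end{document}
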